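# Non-uniqueness of the Highest-Income Total Variation Flow for Ergodic Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Oliviero and Ruiz-Balet approach equilibria of ergodic harvesting games through a minimising movement scheme for the highest income in the total variation metric. They obtain a limit along a sequence of time steps and leave its uniqueness open. We show that uniqueness fails, although the functional is convex. We consider the linear model on the circle, with any smooth positive coefficients admitting an equilibrium of positive density and positive income. There are smooth initial densities, arbitrarily close to this equilibrium in total variation, with the following behaviour on a short time interval. Every step of the scheme has exactly one minimiser. For the time step $2^{-n}$ with $n$ even, one group of players starts to leave at once while a second group stays in place. For $n$ odd, the groups exchange roles. The scheme has a continuum of limit curves, all of them gradient flows. Moreover, for every prescribed sequence of vanishing time steps there is a smooth datum for which the scheme does not converge along that sequence. The examples lift to tori of every dimension.

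## 1 Introduction

Mean field games (MFGs) [6, 10] describe Nash equilibria among a continuum of players. In several first-order models [2, 9], their long-time behaviour is governed by an ergodic system on the torus,

$$
\lambda-\tfrac12|\nabla v|^2=\theta[m],\qquad \operatorname{div}(m\nabla v)=0,\qquad \int m=1. \tag{1.1}
$$

Here $m$ is the distribution of the players and $\theta[m](x)$ is the income earned at $x$. Kalise, Oliviero and Ruiz-Balet [8] proposed to reach solutions of (1.1) by lowering the highest income. They use a minimising movement scheme [1, 4] in the total variation metric:

$$
m^{k}\in\operatorname*{arg\,min}_{m\in\mathscr P(\mathbb T)}\Big\{\Phi(m)+\frac1{2\varepsilon}|m-m^{k-1}|_{\mathsf{TV}}^2\Big\},\qquad \Phi(m):=\|\theta[m]\|_{L^\infty},\qquad m^0=m_0. \tag{1.2}
$$

Their Theorem 3.1 provides a sequence $\varepsilon_l\to0$ along which $m^{\lfloor t/\varepsilon_l\rfloor}$ converges to a continuous curve. For the linear harvesting model $\Phi$ is convex. In a Hilbert space, convexity would force the whole family of discrete solutions to converge to a single curve. Uniqueness in the total variation metric is posed as an open problem in [8, Remark 3.12].

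In this article we answer that question in the negative. The passage to a sequence in [8, Theorem 3.1] cannot be avoided, and the sequence cannot be chosen independently of the initial datum. This is so even with constant coefficients, smooth data, and a unique minimiser at every step.

### 1.1 Harvesting mean field games

We work on $\mathbb T=\mathbb R/\mathbb Z$ with the linear model of [8], in which $\theta[m]$ solves

$$
L\theta:=-\theta''+P\theta=f-m. \tag{1.3}
$$

A probability measure $m$ is a Nash equilibrium if $\operatorname{supp}m\subset\operatorname{arg\,max}\theta[m]$. Throughout, we assume

$$
P,f\in\mathscr C^\infty(\mathbb T),\qquad P>0,\qquad r_*:=\frac{\int f-1}{\int P}>0,\qquad m_*:=f-r_*P>0. \tag{H}
$$

Then $m_*$ is a probability density and $\theta[m_*]\equiv r_*$, so $m_*$ is an equilibrium. The simplest case is $P\equiv1$, $f\equiv2$, where $m_*$ is the uniform distribution.

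### 1.2 Notation

We write $\mathscr P(\mathbb T)$ for the probability measures, $|\mu|_{\mathsf{TV}}=|\mu|(\mathbb T)$ for the total variation norm, and $\mathsf W_1$ for the Wasserstein distance. Absolutely continuous measures are identified with their densities. We write $m^k_\varepsilon$ when the time step needs to be displayed, and $I_z(x):=[x-z,x+z]$.

The Green function of $L$ is symmetric, positive and Lipschitz. Calling $C_0$ its maximum, we have $\|L^{-1}\mu\|_{L^\infty}\le C_0|\mu|_{\mathsf{TV}}$. The functional $\Phi$ is convex, weakly continuous and $C_0$-Lipschitz in $\mathsf{TV}$.

### 1.3 Structure of the article

Section 2 explains the mechanism informally and compares it with earlier work. Section 3 states the results, analyses a model with three variables, and proves that (1.2) follows this model. Section 4 lists some remaining questions.

## 2 The highest-income flow

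### 2.1 Which players move

Call $\operatorname{arg\,max}\theta[m]$ the *plateau*, and call the components of its complement $\Omega$ the *holes*. Let $w$ solve $Lw=P$ in $\Omega$ and vanish on the plateau. Moving a small mass from $y$ to the plateau, in the best way, lowers the highest income at a rate proportional to $w(y)$. The scheme therefore removes the players for whom $w$ is largest, and it never puts players back inside a hole. As they leave, the holes shrink and $w$ decreases. One departure thus changes the priority of the other players.

### 2.2 How two groups block each other

We place two groups of players in one hole and a third group in a second hole, all with the same initial value of $w$. The third group supplies almost all of the moving mass and serves as a clock. The initial density makes the ends of the first hole advance in bursts, at times that accumulate geometrically at $t=0$. Group 1 is offered a turn near the times $4^{-n}$, and group 2 near the times $2\cdot4^{-n}$.

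A group's turn ends when the *far* end of the hole advances. However, each group pushes its *near* end $5/2$ times harder than its far end, and $5/2$ exceeds the ratio $2$ between consecutive scales. So if group 1 takes its turn, the burst that should end the next turn of group 2 occurs before that turn begins. Group 2 is skipped, and group 1 is free to move again. The same holds with the groups exchanged, and the first step of the scheme decides which one wins.

### 2.3 Comparison with other gradient flows

Gradient flows of convex functions on normed spaces need not be contractive [11, 12]. When the norm is not strictly convex, they can be non-unique for an elementary reason [12, Remark 4.1]. In that example a single step already has many minimisers. Here every step has exactly one. Moreover, the functional is prescribed by the game, and we only choose the initial datum.

Apart from [8], the closest work is that of Chambolle and Novaga [3] on $L^1$-gradient flows of convex integral functionals. They prove uniqueness under a monotonicity assumption and for the Dirichlet energy. They also give non-unique evolutions of sets for the anisotropic perimeter. Their functionals do not include $\Phi$.

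We borrow the following ideas. The adjoint state $1-w$, combined with a bathtub argument, appears in [8, Lemma 3.4]. The location of the added mass is the subject of [8, Lemma 3.16]. Deriving non-uniqueness from an instability repeated over infinitely many scales is familiar from fluid dynamics [7]. Approximations that select different solutions along different sequences are known for transport equations with rough fields [5].

## 3 Theoretical framework

### 3.1 Main results

Given $\Lambda\in[2,\,2.0005]$, we call a time step $\varepsilon$ *even* (respectively *odd*) if

$$
|\Lambda^n\varepsilon-1|\le0.002
$$

for some even (respectively odd) integer $n$. The main case is $\Lambda=2$ and $\varepsilon=2^{-n}$. The freedom in $\Lambda$ is needed only for Theorem 3.2(1).

**Theorem 3.1.** *Assume (H), and let $\Lambda\in[2,\,2.0005]$ and $\delta>0$. There exist a probability density $m_0\in\mathscr C^\infty(\mathbb T)$ with $|m_0-m_*|_{\mathsf{TV}}<\delta$, disjoint intervals $B_1,B_2$, and constants $T,c>0$ such that the following hold whenever $k\varepsilon\le T$.*

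1. *For every $\varepsilon>0$, the $k$-th step of (1.2) has exactly one minimiser $m^k_\varepsilon$.*
2. *If $\varepsilon$ is even, then*
$$
m^k_\varepsilon(B_1)\le m_0(B_1)-c\,k\varepsilon\qquad\text{and}\qquad m^k_\varepsilon=m_0\ \text{ on }B_2.
$$
*If $\varepsilon$ is odd, the same holds with $B_1$ and $B_2$ exchanged.*
3. *If $\varepsilon$ is even, $\varepsilon'$ is odd and $k'\varepsilon'\le T$, then*
$$
\mathsf W_1\big(m^k_\varepsilon,m^{k'}_{\varepsilon'}\big)\ge c\,(k\varepsilon+k'\varepsilon').
$$

The separation in (3) has the largest possible order, because every discrete solution satisfies $|m^k-m_0|_{\mathsf{TV}}\le2C_0k\varepsilon$.

For the next statement, $|m'|$ denotes the metric speed in $\mathsf{TV}$, and $|\partial\Phi|(m)=\limsup_{\tilde m\to m}(\Phi(m)-\Phi(\tilde m))_+/|m-\tilde m|_{\mathsf{TV}}$ is the local slope [1].

**Theorem 3.2.** *Assume (H).*

1. *For every sequence of time steps $\varepsilon_l\to0$, there exist a smooth probability density $m_0$ and $T>0$ such that the iterates are unique up to time $T$, and $m_{\varepsilon_l}^{\lfloor t/\varepsilon_l\rfloor}$ does not converge in $\mathsf W_1$ for any $t\in(0,T]$.*
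2. *For the datum constructed in Theorem 3.1, there is a continuum of distinct Lipschitz curves $m:[0,T/2]\to(\mathscr P(\mathbb T),\mathsf{TV})$ with $m(0)=m_0$, each of which is a uniform $\mathsf{TV}$ limit of (1.2) along a sequence of vanishing time steps. Each is a gradient flow of $\Phi$:*
$$
-\frac{d}{dt}\Phi(m(t))=|m'|^2(t)=|\partial\Phi|^2(m(t))\qquad\text{for a.e. }t. \tag{3.1}
$$

### 3.2 An illustrative example

We first exhibit the phenomenon in a model with three variables. The variable $X_j$ will be a rescaling of the mass that has left group $j$.

Choose smooth functions $g_1,g_2,g_3:(0,\infty)\to\mathbb R$ with positive derivatives such that

$$
g_1(\Lambda z)=g_2(z)+14,\qquad g_2(\Lambda z)=g_1(z)+14,\qquad g_3(\Lambda z)=g_3(z)+14, \tag{3.2}
$$

$$
|g_1|\le\tfrac14\ \text{on }[0.63,\,1.8],\qquad |g_2-7|\le\tfrac14\ \text{on }[0.98,\,1.25],\qquad |g_3-3|\le\tfrac14\ \text{on }[0.99,\,0.98\Lambda]. \tag{3.3}
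$$

Such functions exist. Since $1.8<0.98\Lambda<1.25\Lambda<0.63\Lambda^2$, we can take for $g_1$ a smoothed staircase with $g_1(\Lambda^2z)=g_1(z)+28$, close to $0$ on $[0.63,1.8]$ and close to $21$ on $[0.98\Lambda,1.25\Lambda]$. Then (3.2) defines $g_2$. The choice of $g_3$ is similar.

Put $\gamma:=14/\log\Lambda$. The functions $t\mapsto g_i(e^t)-\gamma t$ are smooth and periodic, so

$$
g_i(z)-\gamma\log z\ \text{ is bounded},\qquad t\mapsto g_i(e^t)\ \text{ is Lipschitz}. \tag{3.4}
$$

Set $g_i(0)=-\infty$. For $X\in[0,\infty)^3$ define

$$
Y_1=X_1+\tfrac25X_2+X_3,\qquad Y_2=\tfrac25X_1+X_2+X_3,
$$

$$
U_1=\tfrac57g_1(Y_1)+\tfrac27g_2(Y_2),\qquad U_2=\tfrac27g_1(Y_1)+\tfrac57g_2(Y_2),\qquad U_3=g_3(X_3).
$$

A finite sequence $X^0=0,X^1,X^2,\dots$, non-decreasing in each coordinate, is called *greedy* if

$$
X_i^k>X_i^{k-1}\quad\Longrightarrow\quad U_i(X^k)\le U_j(X^k)+\tfrac14\ \text{ for all }j. \tag{3.5}
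$$

**Proposition 3.3.** *Let $(X^k)$ be greedy.*

1. *There is $C_1$, depending only on $g_1,g_2,g_3$, such that $X_1^k+X_2^k\le C_1X_3^k$ for all $k$.*
2. *Suppose also that*
$$
|X_3^k-k\varepsilon|\le0.002\,k\varepsilon\quad\text{for all }k. \tag{3.6}
$$
*If $\varepsilon$ is even, then $X_2^k=0$ and $X_1^k\ge k\varepsilon/7$ for all $k$. If $\varepsilon$ is odd, the indices $1$ and $2$ are exchanged.*

*Proof.* (1) Suppose that $X_1$ or $X_2$ increases at step $k$. Since $Y_1,Y_2\ge\frac25(X_1+X_2)$, (3.4) and (3.5) give $\log(X_1^k+X_2^k)\le\log X_3^k+C$. At any other step $X_1+X_2$ is unchanged and $X_3$ does not decrease.

(2) By (3.2), the map $X\mapsto\Lambda(X_2,X_1,X_3)$ changes $(U_1,U_2,U_3)$ into $(U_2+14,U_1+14,U_3+14)$. It preserves greedy sequences and replaces $\varepsilon$ by $\Lambda\varepsilon$ in (3.6). It is therefore enough to treat the case $|\varepsilon-1|\le0.002$.

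Monotonicity of the $g_i$, together with (3.2) and (3.3), gives three facts.

* **(A)** Let $X_3\in[0.99,1.01]$, $X_2=0$ and $X_1\le0.6$. Then $Y_1\le1.61$ and $Y_2\le1.25$. Hence $U_1\le2.25$, while $U_3\ge2.75$.
* **(B)** Let $X_3\in[0.98,\,0.98\Lambda]$. Then $Y_1,Y_2\ge0.98$. Hence $U_2\ge4.75$, while $U_3\le3.25$.
* **(C)** Let $X_3\in[0.98\Lambda,\,0.98\Lambda^2]$ and $X_1\ge0.6$. Then $Y_1\ge2.56>0.63\Lambda^2$ and $Y_2>0.63\Lambda$, so $g_1(Y_1)\ge27.75$ and $g_2(Y_2)\ge13.75$. Hence $U_2\ge17.75$, while $U_3\le17.25$.

The differences between $U_1,U_2,U_3$ do not change when $X$ is multiplied by $\Lambda^2$. We may thus use these facts at every scale $\Lambda^{2i}$.

For $i\ge0$, let $k_i$ be an integer nearest to $\Lambda^{2i}$. Then $|k_i\Lambda^{-2i}-1|\le0.002$. For $i\le3$ this follows from $(\Lambda/2)^6<1.002$, and for $i\ge4$ from $\Lambda^{2i}\ge256$. By (3.6), whenever $X^{k_i}$ is defined,

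$$
0.99\,\Lambda^{2i}\le X_3^{k_i}\le1.01\,\Lambda^{2i}.
$$

Apply (3.5) and (A) at the last step $k\le k_i$ at which $X_3$ increased. Since $X_3^k=X_3^{k_i}$, we obtain

$$
X_2^{k_i}=0\quad\Longrightarrow\quad X_1^{k_i}\ge0.6\,\Lambda^{2i}. \tag{3.7}
$$

Suppose now that $k$ is the first step with $X_2^k>0$. Then $U_2(X^k)\le U_3(X^k)+\frac14$. Since $X_3^k\ge0.99$, there is $i\ge0$ with $0.98\Lambda^{2i}\le X_3^k\le0.98\Lambda^{2i+2}$. By (B) we have $X_3^k>0.98\Lambda^{2i+1}$, and then $k>k_i$ by (3.6). Thus (3.7) gives $X_1^k\ge0.6\Lambda^{2i}$, which contradicts (C).

Consequently $X_2^k=0$ for all $k$. Finally, for $k_i\le k<k_{i+1}$ we have $k\varepsilon\le4.1\Lambda^{2i}$, so (3.7) yields $X_1^k\ge k\varepsilon/7$. ∎

### 3.3 Proofs

We derive the optimality conditions for one step, construct $m_0$, and then show that the masses leaving the three groups form a greedy sequence.

**Lemma 3.4.** *Let $m^{k-1}\in\mathscr P(\mathbb T)$. Problem (1.2) has a minimiser $m^k$. Write $m^k-m^{k-1}=\mu_+-\mu_-$ for the Jordan decomposition and $h:=\mu_\pm(\mathbb T)$.*

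1. *The numbers $h$ and $\Phi(m^k)$ are the same for all minimisers. Moreover, $\Phi(m^k)\le\Phi(m^{k-1})-2h^2/\varepsilon$ and $h\le C_0\varepsilon$.*
2. *Suppose that $\theta[m^k]>0$ for all minimisers. Then there is $\rho\in\mathscr P(\mathbb T)$, the same for all of them, such that $\zeta:=L^{-1}\rho$ and $Z:=\max\zeta$ satisfy*
$$
\operatorname{supp}\mu_+\subset\{\zeta=Z\}\subset\operatorname{supp}\rho\subset\operatorname{arg\,max}\theta[m^k], \tag{3.8}
$$
$$
\mu_-=m^{k-1}\ \text{ on }\{Z-\zeta>4h/\varepsilon\},\qquad \mu_-=0\ \text{ on }\{Z-\zeta<4h/\varepsilon\}. \tag{3.9}
$$

*Proof.* Existence follows from weak compactness and lower semicontinuity.

(1) If two minimisers had different values of $h$, their midpoint would do strictly better. Hence $h$ is determined, and so is $\Phi(m^k)$. Comparison with $m^{k-1}$ gives $2h^2/\varepsilon\le\Phi(m^{k-1})-\Phi(m^k)\le2C_0h$.

(2) For $m\in\mathscr P(\mathbb T)$ and signed measures $\rho$ with $|\rho|_{\mathsf{TV}}\le1$, set

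$$
J(m,\rho):=\int\theta[m]\,d\rho+\frac1{2\varepsilon}|m-m^{k-1}|_{\mathsf{TV}}^2.
$$

Both sets are convex and weakly compact. The function $J$ is convex and lower semicontinuous in $m$, and affine and continuous in $\rho$. Under these conditions the minimax theorem [13] gives $\min_m\max_\rho J=\max_\rho\min_mJ$. Fix $\rho$ attaining the right-hand side. Then $(m^k,\rho)$ is a saddle point for every minimiser $m^k$.

In particular $\int\theta[m^k]\,d\rho=\|\theta[m^k]\|_{L^\infty}$. Since $\theta[m^k]>0$, the measure $\rho$ is a probability supported on $\operatorname{arg\,max}\theta[m^k]$. Outside $\operatorname{supp}\rho$ we have $\zeta''=P\zeta>0$, so $\zeta$ has no maximum there. This proves the last two inclusions in (3.8).

By symmetry of the Green function, $m^k$ maximises

$$
\Psi(m):=\int\zeta\,d(m-m^{k-1})-\frac1{2\varepsilon}|m-m^{k-1}|^2_{\mathsf{TV}}.
$$

For $0\le\mu\le m^{k-1}$, let $Q(\mu):=\int(Z-\zeta)\,d\mu-2\mu(\mathbb T)^2/\varepsilon$. Choosing $\bar x$ with $\zeta(\bar x)=Z$, we find

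$$
Q(\mu)\le\Psi\big(m^{k-1}-\mu+\mu(\mathbb T)\delta_{\bar x}\big)\le\Psi(m^k)=Q(\mu_-)-\int(Z-\zeta)\,d\mu_+.
$$

The choice $\mu=\mu_-$ gives the first inclusion in (3.8). The inequality also shows that $\mu_-$ maximises $Q$. Hence $\int(Z-\zeta-4h/\varepsilon)\,d(\mu-\mu_-)\le0$ for all admissible $\mu$, which gives (3.9). ∎

#### The initial datum

For small $\ell>0$, the two holes are

$$
H=(e_1,e_2):=(-3\ell,-\ell),\qquad K=(e_3,e_4):=(\ell,3\ell),\qquad \Omega^0:=H\cup K.
$$

On each hole we use the coordinate $\xi\in(-1,1)$ given by $x=\mp2\ell+\ell\xi$. We call $\{|\xi|\le\frac12\}$ the *core* of the hole, and the two remaining intervals its *flanks*.

Let $w_0$ solve $Lw_0=P$ in $\Omega^0$ and vanish elsewhere. For $i=1,2$, let $\phi_i$ solve $L\phi_i=0$ in $H$, with value $1$ at $e_i$ and $0$ at the other endpoint. Then $\phi_1+\phi_2=1-w_0$ on $H$.

In the variable $\xi$ we have $\ell^2L=-\partial_\xi^2+\ell^2P$. So, as $\ell\to0$, the functions $w_0/(P(0)\ell^2)$, $\phi_1$ and $\phi_2$ converge in $\mathscr C^2([-1,1])$ to $\frac12(1-\xi^2)$, $\frac12(1-\xi)$ and $\frac12(1+\xi)$.

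Put $\sigma_0:=\frac{20}{49}P(0)\ell^2$. In each hole the equation $w_0=\sigma_0$ has two roots, whose coordinates $\xi$ tend to $\pm\frac37$. Let $y_1<y_2$ be the roots in $H$, and let $y_3$ be the left root in $K$. Define

$$
\Gamma_0:=\int_{\mathbb T}P(1-w_0),\qquad \nu:=\frac{\sigma_0}{4\Gamma_0},\qquad \eta_i:=\frac{\sigma_0}{\Gamma_0}\int_HP\phi_i\quad(i=1,2).
$$

As $\ell\to0$,

$$
\phi_1(y_1),\,\phi_2(y_2)\to\tfrac57,\qquad \phi_1(y_2),\,\phi_2(y_1)\to\tfrac27,\qquad \eta_1\to0,\qquad \eta_1/\eta_2\to1. \tag{3.10}
$$

The staircases enter the datum through the functions

$$
E_i(z):=g_i^{-1}(-z^{-1/2})\quad(i=1,2,3),\qquad E_0(z):=\exp(-z^{-1/4}),\qquad z>0.
$$

These have positive derivatives. By (3.2), the function $g_i^{-1}(t)$ and each of its derivatives are bounded by a multiple of $e^{t/\gamma}$. Hence every $E_i$ extends by zero to a smooth function on $\mathbb R$.

**Lemma 3.5.** *For all small $\ell$ there exist a smooth probability density $m_0$, a number $r_0$ and $z_0\in(0,\ell^2]$ with the following properties, where $u_0:=r_0-\theta[m_0]$ and $D:=f-r_0P-m_0=-Lu_0$.*

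1. *$u_0>0$ in $\Omega^0$, $u_0=0$ elsewhere, and $\theta[m_0]>0$. Moreover $|m_0-m_*|_{\mathsf{TV}}\le C\ell$, with $C$ independent of $\ell$.*
2. *$D\ge0$ on the flanks.*
3. *$\operatorname{supp}m_0\cap\{w_0\ge\sigma_0\}=\{y_1,y_2,y_3\}$.*
4. *For $0<z\le z_0$, with $w_0'(e_i)$ taken from inside the hole,*
$$
\int_{I_z(e_i)}D=\begin{cases}\nu\eta_i\,E_i\big(|w_0'(e_i)|\,z\big),&i=1,2,\\ E_0(z),&i=3,4,\end{cases}
$$
$$
\int_{I_z(y_j)}m_0=\begin{cases}E_0(z),&j=1,2,\\ \nu\,E_3\big(|w_0'(y_3)|\,z/(1-\sigma_0)\big),&j=3.\end{cases}
$$

*Proof.* Differentiate the right-hand sides in (4) and cut them off close to $z=0$. This gives smooth functions $a,b\ge0$ as follows.

* The function $a$ is supported in $\overline{\Omega^0}$, within distance $\ell^2$ of the points $e_i$. It satisfies $a\le\frac12\min m_*$ and, for small $z$, has the integrals prescribed for $D$.
* The function $b$ is supported in $\{w_0\le\sigma_0\}$, within distance $\ell^2$ of the points $y_j$. It satisfies $b\le1$ and, for small $z$, has the integrals prescribed for $m_0$.

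Let $\chi:\mathbb T\to[0,1]$ be smooth, equal to $1$ within distance $\ell^2$ of $\mathbb T\setminus\Omega^0$, and equal to $0$ beyond distance $2\ell^2$. Fix $\psi\in\mathscr C_c^\infty(0.44,0.46)$ with $\psi\ge0$ and $\int\psi=1$. Let $\psi_1,\dots,\psi_4$ be the functions $\psi(\pm\xi)$ on $H$ and on $K$. For $r_0\in[r_*,r_*+\ell^2]$, set

$$
m_0:=(f-r_0P)\chi-a+b+\sum_{i=1}^4c_i\psi_i.
$$

Then $D$ vanishes outside $\Omega^0$. We choose the $c_i$ so that, on each hole, $D$ is orthogonal to all solutions of $L\phi=0$. As $\ell\to0$, the two equations for the two coefficients $c_\pm$ of a hole converge, uniformly in $r_0$, to the invertible system

$$
c_++c_-=2m_*(0),\qquad (c_+-c_-)\int\xi\psi(\xi)\,d\xi=0.
$$

So the $c_i$ exist, depend continuously on $r_0$, and tend to $m_*(0)>0$. For small $\ell$ we also have $f-r_0P\ge\frac12\min m_*$. Hence $m_0\ge0$, and (2) and (4) hold. Property (3) holds because $\frac37<0.44$.

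On each hole, solve $Lu=-D$ with zero Cauchy data at the left endpoint. By orthogonality, the Cauchy data also vanish at the right endpoint. The extension of $u$ by zero solves $Lu=-D$ on $\mathbb T$, so it equals $u_0$.

On a flank, $u_0''=Pu_0+D$ with $D\ge0$, and $D>0$ near the endpoint of the hole. Hence $u_0>0$ there. On each hole, $u_0/(m_*(0)\ell^2)$ converges uniformly to

$$
\tfrac12(1-|\xi|)^2-\int_{|\xi|}^1(t-|\xi|)\psi(t)\,dt\ \ge\ \tfrac12(1-|\xi|)^2-(0.46-|\xi|)_+ ,
$$

which is at least $0.04$ on the core. Thus $0<u_0\le C\ell^2$ in $\Omega^0$, and $\theta[m_0]>0$ for small $\ell$.

It remains to normalise the mass. Integrating $Lu_0=-D$ gives

$$
\int m_0=1-(r_0-r_*)\int P+\int Pu_0,\qquad 0<\int Pu_0\le C\ell^3.
$$

The mass exceeds $1$ for $r_0=r_*$ and is less than $1$ for $r_0=r_*+\ell^2$. We choose $r_0$ so that it equals $1$. Finally, $m_0-m_*$ is bounded independently of $\ell$ on $\Omega^0$ and is of order $\ell^2$ elsewhere, which completes (1). ∎

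The three groups of players occupy the intervals

$$
B_j:=I_{z_0}(y_j)\cap\{w_0\le\sigma_0\},\qquad j=1,2,3.
$$

Each $B_j$ lies in a core and has $y_j$ as an endpoint. We have $w_0'\ne0$ on $B_j$ and $m_0>0$ in its interior.

#### The iterates

The parameter $\ell$ is chosen before $T$. From now on, $o(1)$ denotes a quantity that tends to $0$ as $T\to0$ with $\ell$ fixed, uniformly in $\varepsilon$, in $1\le k\le T/\varepsilon$ and in the choice of minimisers. Constants in $O(\cdot)$ are uniform in the same sense and may depend on $\ell$.

By Lemma 3.4(1), $|m^k-m_0|_{\mathsf{TV}}\le2C_0T$. So $\theta[m^k]>0$ for small $T$, and Lemma 3.4(2) applies at every step. Let $h^k$ be the mass moved at step $k$, and put

$$
r^k:=\Phi(m^k),\qquad u^k:=r^k-\theta[m^k]\ge0,\qquad \Omega^k:=\{u^k>0\}.
$$

Then $u^k=u_0+o(1)$ uniformly, and

$$
Lu^k=m^k-f+r^kP. \tag{3.11}
$$

Let $w^k$ solve $Lw^k=P$ in $\Omega^k$ and vanish elsewhere. Set $\Gamma^k:=\int P(1-w^k)$ and $\sigma^k:=4h^k\Gamma^k/\varepsilon$.

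**Lemma 3.6.** *If $T$ is small, the following hold for $1\le k\le T/\varepsilon$.*

1. *$\Omega^k\subset\Omega^{k-1}$. The set $\Omega^k$ consists of two intervals $H^k\subset H$ and $K^k\subset K$, whose endpoints are at distances $\alpha_i^k=o(1)$ from the points $e_i$.*
2. *The minimiser $m^k$ is unique and has the density*
$$
m^k=f-r^kP\ \text{ outside }\Omega^k,\qquad m^k=m^{k-1}\mathbf 1_{\{w^k\le\sigma^k\}}\ \text{ in }\Omega^k. \tag{3.12}
$$
3. *There are points $y_j^k=y_j+o(1)$ in $B_j$, with $y_j^0=y_j$ and $|y_j^k-y_j|$ non-decreasing in $k$, with the following property. If $R_j^k$ is the interval between $y_j$ and $y_j^k$, and $R^k:=R_1^k\cup R_2^k\cup R_3^k$, then $m^k=m_0(1-\mathbf 1_{R^k})$ in $\Omega^k$. Moreover,*
$$
w^k(y_j^k)\le\sigma^k,\qquad\text{with equality if }y_j^k\ne y_j^{k-1}. \tag{3.13}
$$
4. *The masses $s_j^k:=m_0(R_j^k)$ satisfy $\tau^k:=s_1^k+s_2^k+s_3^k=(1+o(1))\,\nu k\varepsilon$.*

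*Proof.* We prove (1) and (2) by induction on $k$. The smallness required of $T$ does not depend on $k$.

(1) Let $z:=u^k-u^{k-1}$. By (3.8), $\mu_+$ vanishes on $\Omega^k$. So $Lz=-\mu_-+(r^k-r^{k-1})P\le0$ there. The open set $\{z>0\}$ is contained in $\Omega^k\ne\mathbb T$. On any of its components, $z$ would be convex and would vanish at both ends, which is impossible. Thus $u^k\le u^{k-1}$ and $\Omega^k\subset\Omega^{k-1}$. No mass has therefore been added in $\Omega^k$ at any step so far, and

$$
m^k\le m_0\quad\text{in }\Omega^k. \tag{3.14}
$$

Since $u^k=u_0+o(1)$, the set $\Omega^k$ contains any given compact subset of $\Omega^0$ once $T$ is small. In particular it contains the cores. Any further component would lie in a flank. There, (3.11), (3.14) and $r^k\le r_0$ give $(u^k)''\ge Pu^k+D>0$, which is again impossible. This proves (1).

(2) If $h^k=0$, then (3.9) and (3.8) give $m^k(\Omega^k)=0$. This is false for small $T$, since $m_0$ charges the cores. Hence $h^k>0$ and $r^k<r^{k-1}$.

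The complement of $\Omega^k$ consists of two non-degenerate closed arcs. In their interior, $m^k=f-r^kP$ by (3.11). An atom of $m^k$ at an endpoint would make $(u^k)'$ jump downwards at a minimum of $u^k$, so there is none. Together with (3.14), this shows that $m^k$ has a bounded density and that $u^k\in\mathscr C^1(\mathbb T)$.

Almost everywhere outside $\Omega^k$ we have

$$
m^{k-1}\le f-r^{k-1}P<f-r^kP=m^k.
$$

Indeed, the first inequality is an equality outside $\Omega^{k-1}$, and on $\Omega^{k-1}\setminus\Omega^k$ it follows from (3.14) at step $k-1$ and Lemma 3.5(2). By (3.8), $\zeta=Z$ outside $\Omega^k$ and $L\zeta=0$ in $\Omega^k$. Therefore $\zeta=Z(1-w^k)$. Integrating $L\zeta=\rho$ gives $Z=1/\Gamma^k$.

In $\Omega^k$ we have $0<w^k<1$ and $(w^k)''=-P(1-w^k)<0$. So the level set $\{w^k=\sigma^k\}$ is finite, and (3.9) yields (3.12).

The quantities $\zeta$, $h^k$ and $r^k$ are common to all minimisers. They determine $w^k$, $\Omega^k=\{\zeta<Z\}$ and $\sigma^k$. By (3.12), the minimiser is unique.

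(3) By (1) and the maximum principle, $0\le w_0-w^k\le o(1)$. Since this difference solves the homogeneous equation in $\Omega^k$, also $(w^k)'=w_0'+o(1)$ on the cores.

We claim that $\sigma^k=\sigma_0+o(1)$. Since $h^k>0$, the set $\{w^k>\sigma^k\}$ meets $\operatorname{supp}m_0$, where $w^k\le w_0\le\sigma_0$. Hence $\sigma^k<\sigma_0$. On the other hand $m^k$ vanishes on $\{w^k>\sigma^k\}$, so this set has $m_0$-measure at most $2C_0T$. For small $T$ it cannot contain a fixed neighbourhood of $y_1\in\operatorname{supp}m_0$. As $w_0(y_1)=\sigma_0$, the claim follows.

By Lemma 3.5(3), the set $\operatorname{supp}m_0\cap\{w^k>\sigma^k\}$ now lies within distance $o(1)$ of $\{y_1,y_2,y_3\}$. On $B_j$, the function $w^k$ decreases strictly with the distance from $y_j$. So $B_j\cap\{w^k>\sigma^k\}$ is either empty or an interval from $y_j$ to a point where $w^k=\sigma^k$. Let $y_j^k$ be the farthest such point over the steps $1,\dots,k$, or $y_j$ if there is none. Iterating (3.12) proves (3).

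(4) We have $\tau^k=\sum_{i\le k}h^i$, and $h^i=\varepsilon\sigma^i/(4\Gamma^i)=(1+o(1))\nu\varepsilon$. ∎

We next measure how far the ends of the holes have advanced, omitting the index $k$ from $s_j$, $\tau$ and $\alpha_i$. Let

$$
q_i:=\int_{I_{\alpha_i}(e_i)}D\ \ge0,\qquad i=1,\dots,4.
$$

**Lemma 3.7.** *We have $q_i=O(\tau)$ for all $i$, and*

$$
q_i=\phi_i(y_1)s_1+\phi_i(y_2)s_2+(\eta_i+o(1))\,\tau,\qquad i=1,2. \tag{3.15}
$$

*Proof.* The measure $L(1-w_0)$ has mass $\Gamma_0$ and is supported outside $\Omega^0$. There, $\theta[m_0]-\theta[m^k]=r_0-r^k$. Testing $L(\theta[m_0]-\theta[m^k])=m^k-m_0$ against $1-w_0$ therefore gives

$$
\Gamma_0(r_0-r^k)=\int w_0\,(m_0-m^k).
$$

The positive part of $m_0-m^k$ has mass $\tau$ and lies in $R^k$, where $w_0=\sigma_0+o(1)$. The negative part has mass $\tau$ and lies outside $\Omega^k$, where $w_0=o(1)$. Hence

$$
r_0-r^k=\big(\sigma_0/\Gamma_0+o(1)\big)\tau. \tag{3.16}
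$$

Let $L\phi=0$ in $H$. The functions $u_0$ and $u^k$ have zero Cauchy data at the endpoints of $H$ and $H^k$, respectively. So $\int_H\phi D=0$ and $\int_{H^k}\phi\,Lu^k=0$. In $H^k$ we have $Lu^k=-D-m_0\mathbf 1_{R^k}-(r_0-r^k)P$. Combining these identities,

$$
\int_{H\setminus H^k}\phi D=\int_{R^k\cap H}\phi\,m_0+(r_0-r^k)\int_{H^k}P\phi. \tag{3.17}
$$

The same identity holds for $K$. The choice $\phi=1-w_0$, which is bounded below by a positive constant, gives $q_i=O(\tau)$. With $\phi=\phi_i$, the left-hand side of (3.17) equals $q_i+o(1)(q_1+q_2)$. Then (3.16) gives (3.15). ∎

**Lemma 3.8.** *If $\ell$ is small enough, and then $T$ is small enough, the sequence*

$$
X^k:=\Big(\frac{5s_1^k}{7\nu\eta_1},\ \frac{5s_2^k}{7\nu\eta_1},\ \frac{s_3^k}{\nu}\Big),\qquad 0\le k\le T/\varepsilon,
$$

*is greedy and satisfies (3.6), for every $\varepsilon>0$.*

*Proof.* Let $\omega(t):=t^{-2}$ for $t<0$, and $\omega(-\infty):=0$. This function is increasing, and $\omega(g_i(E_i(z)))=z$ for $i=1,2,3$. Fix $k\ge1$ and put $N:=\log(1/\tau)$. By Lemma 3.6(4), $1/N=o(1)$.

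**Step 1: positions of the endpoints.** For $i=1,2$, let $F_i:=q_i/(\nu\eta_i)$. By (3.15), the ratio $F_i/\tau$ lies between two positive constants. So (3.4) gives

$$
g_i(F_i)=-\gamma N+O(1),\qquad g_3(X_3)\le-\gamma N+O(1).
$$

By Lemma 3.5(4),

$$
|w_0'(e_i)|\,\alpha_i=\omega(g_i(F_i))\quad(i=1,2),\qquad |w_0'(y_3)|\,|y_3^k-y_3|=(1-\sigma_0)\,\omega(g_3(X_3)).
$$

These three displacements are $O(N^{-2})$. The other four are governed by $E_0$. Since $q_3,q_4,s_1,s_2=O(\tau)$,

$$
\alpha_3,\ \alpha_4,\ |y_1^k-y_1|,\ |y_2^k-y_2|=O(N^{-4}).
$$

**Step 2: priorities of the groups.** For $j=1,2$, define

$$
V_j:=\sum_{i=1}^2\frac{\phi_i(y_j)}{1-\sigma_0}\,g_i(F_i),\qquad\text{and set}\quad V_3:=g_3(X_3).
$$

The weights in $V_j$ are positive and add up to $1$. We claim that

$$
w^k(y_j^k)=\sigma_0-(1-\sigma_0)\,\omega(V_j)+O(N^{-4}),\qquad j=1,2,3. \tag{3.18}
$$

The function $w_0-w^k-\sum_{i=1}^2|w_0'(e_i)|\alpha_i\phi_i$ solves the homogeneous equation in $H^k$, with boundary values $O(\alpha_1^2+\alpha_2^2)$. By the maximum principle it is $O(N^{-4})$. Thus, for $j=1,2$,

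$$
w^k(y_j^k)=\sigma_0-\sum_{i=1}^2\phi_i(y_j)\,\omega(g_i(F_i))+O(N^{-4}).
$$

The two arguments of $\omega$ differ by $O(1)$, and $\omega''=O(N^{-4})$ between them. This gives (3.18) for $j=1,2$. In $K^k$ we have $w_0-w^k=O(\alpha_3+\alpha_4)$, and a Taylor expansion of $w_0$ at $y_3$ gives the case $j=3$.

Suppose that $X_i$ increases at step $k$, and let $j\ne i$. By (3.13) and (3.18),

$$
\omega(V_i)\le\omega(V_j)+O(N^{-4}).
$$

At least one of $V_i,V_j$ equals $-\gamma N+O(1)$. If $V_i>V_j+\frac18$, then $\omega(V_i)-\omega(V_j)$ would be bounded below by a positive multiple of $N^{-3}$. For small $T$ we conclude that

$$
V_i\le V_j+\tfrac18. \tag{3.19}
$$

**Step 3: comparison with the model.** We have $\tau/\nu=X_3+\frac75\eta_1(X_1+X_2)$. So (3.15) reads

$$
F_i=(1+o(1))\Big[X_3+\tfrac75\sum_{j=1}^2\Big(\frac{\eta_1}{\eta_i}\phi_i(y_j)+\eta_1\Big)X_j\Big],\qquad i=1,2.
$$

By (3.10), the coefficients in the bracket tend, as $\ell\to0$, to the positive coefficients of $Y_i$. Hence $F_i/Y_i$ is as close to $1$ as we wish, if first $\ell$ and then $T$ are small.

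The weights in $V_j$ tend to those in $U_j$. Also $\frac25\le Y_1/Y_2\le\frac52$, so $|g_1(Y_1)-g_2(Y_2)|$ is bounded independently of $\ell$. Using (3.4), we can therefore ensure that $|V_j-U_j(X^k)|\le\frac1{16}$ for $j=1,2$. Since $V_3=U_3(X^k)$, (3.19) implies (3.5).

Finally, Proposition 3.3(1) and Lemma 3.6(4) give

$$
X_3\le\frac\tau\nu=(1+o(1))\,k\varepsilon\le\big(1+\tfrac75C_1\eta_1\big)X_3.
$$

The constant $C_1$ does not depend on $\ell$, and $\eta_1\to0$. So (3.6) holds for small $\ell$ and $T$. ∎

*Proof of Theorem 3.1.* Choose $\ell$ so small that Lemmas 3.5 and 3.8 apply and $|m_0-m_*|_{\mathsf{TV}}<\delta$. Then choose $T$ as in Lemmas 3.6 and 3.8. Statement (1) is Lemma 3.6(2).

Let $\varepsilon$ be even. Lemma 3.8 and Proposition 3.3 give $s_2^k=0$ and $s_1^k\ge c_0k\varepsilon$, where $c_0:=\nu\eta_1/5$. For odd $\varepsilon$ the indices are exchanged. By Lemma 3.6(3), this proves (2) for any $c\le c_0$.

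Let $\varphi$ be Lipschitz, supported in the core of $H$, equal to $1$ on $B_1$ and equal to $-1$ on $B_2$. Put $\mathcal I(m):=\int\varphi\,d(m_0-m)$. Then $\mathcal I(m^k_\varepsilon)=s_1^k-s_2^k$, so

$$
\mathcal I(m^k_\varepsilon)\ge c_0k\varepsilon\ \text{ for even }\varepsilon,\qquad \mathcal I(m^k_\varepsilon)\le-c_0k\varepsilon\ \text{ for odd }\varepsilon. \tag{3.20}
$$

Since $|\mathcal I(m)-\mathcal I(\tilde m)|\le\operatorname{Lip}(\varphi)\,\mathsf W_1(m,\tilde m)$, statement (3) follows. ∎

*Proof of Theorem 3.2.* **Step 1: prescribed time steps.** For $l_0\in\mathbb N$, consider the set of $\Lambda\in(2,\,2.0005)$ such that $|\Lambda^n\varepsilon_l-1|<0.002$ for some $l\ge l_0$ and some even $n$. This set is open. It is also dense: as $\Lambda$ runs over a given subinterval, $\log(1/\varepsilon_l)/\log\Lambda$ covers an interval of length greater than $2$ when $l$ is large. The same holds for odd $n$.

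By Baire's theorem, there is $\Lambda$ for which infinitely many $\varepsilon_l$ are even and infinitely many are odd. Take the corresponding datum from Theorem 3.1. By part (3) of that theorem, $m_{\varepsilon_l}^{\lfloor t/\varepsilon_l\rfloor}$ is not a Cauchy sequence for any $t\in(0,T]$. This proves (1).

**Step 2: a continuum of limits.** By Lemma 3.6, the iterates with $k\varepsilon\le T$ are uniformly bounded in $BV(\mathbb T)$. They therefore lie in a $\mathsf{TV}$-compact convex set. For $\varepsilon\le T/2$, let $\hat m_\varepsilon:[0,T/2]\to\mathscr P(\mathbb T)$ be their piecewise affine interpolation in time. These curves are $2C_0$-Lipschitz and differ from the piecewise constant interpolations by at most $2C_0\varepsilon$. By the Arzelà–Ascoli theorem, every sequence of them has a subsequence converging uniformly in $\mathsf{TV}$.

The map $\varepsilon\mapsto m^k_\varepsilon$ is $\mathsf{TV}$-continuous on $(0,T/k]$. Indeed, by induction on $k$, any limit point of $m^k_{\varepsilon'}$ as $\varepsilon'\to\varepsilon$ solves the $k$-th problem with step $\varepsilon$, and that solution is unique. Hence $\varepsilon\mapsto\mathcal I(\hat m_\varepsilon(T/2))$ is continuous.

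By (3.20), this function takes each value in $[-c_0T/2,\,c_0T/2]$ along some sequence of vanishing time steps. Each such value is therefore equal to $\mathcal I(m(T/2))$ for some limit curve $m$.

**Step 3: the limits are gradient flows.** This is the usual argument for convex functionals (compare [1, Chapter 2]). Let $\beta^k:=|m^k-m^{k-1}|_{\mathsf{TV}}/\varepsilon\le2C_0$. In (1.2), compare $m^k$ with $(1-s)m^k+s\tilde m$ and let $s\to0$. Taking first a general $\tilde m$ and then $\tilde m=m^{k-1}$, we obtain

$$
\Phi(m^k)-\Phi(\tilde m)\le\beta^k|m^k-\tilde m|_{\mathsf{TV}},\qquad \Phi(m^{k-1})-\Phi(m^k)\ge\varepsilon(\beta^k)^2.
$$

Together these give $\beta^{k+1}\le\beta^k$. By Helly's selection theorem, $\beta^{\lceil t/\varepsilon\rceil}$ converges pointwise to a function $\beta(t)$ along a further subsequence. Passing to the limit, for almost every $t$ we have $|m'|(t)\le\beta(t)$, $|\partial\Phi|(m(t))\le\beta(t)$ and

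$$
\beta(t)^2\le-\frac d{dt}\Phi(m(t))\le|\partial\Phi|(m(t))\,|m'|(t).
$$

All these inequalities are thus equalities, which is (3.1). ∎

### 3.4 Remarks and extensions

**1. Higher dimensions.** Regard $P$, $f$ and $m_0$ as functions of $x_1$ on $\mathbb T^d$. Let $\theta[m]$ be the distributional solution of $-\Delta\theta+P\theta=f-m$, allowing $\Phi(m)=+\infty$.

**Proposition 3.9.** *For the datum constructed in Theorem 3.1 and $k\varepsilon\le T$, the $k$-th step of (1.2) on $\mathbb T^d$ has the unique minimiser $m^k_\varepsilon(x_1)\,dx$. In particular, the conclusions of Theorem 3.1 and Theorem 3.2(1) hold on $\mathbb T^d$.*

*Proof.* We argue by induction on $k$. Let $m\in\mathscr P(\mathbb T^d)$ do at least as well as $m^k(x_1)\,dx$, and let $\bar m$ be its first marginal. Then $\theta[\bar m]$ is the average of $\theta[m]$ over $x_2,\dots,x_d$, and

$$
\Phi(\bar m)\le\Phi(m),\qquad |\bar m-m^{k-1}|_{\mathsf{TV}(\mathbb T)}\le|m-m^{k-1}|_{\mathsf{TV}(\mathbb T^d)}.
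$$

By uniqueness in one dimension, $\bar m=m^k$ and both inequalities are equalities.

The second equality implies that the first marginal of $|m-m^{k-1}|$ is $|m^k-m^{k-1}|$. So $m=m^{k-1}$ over $\Omega^k\cap\{w^k\le\sigma^k\}$. Over $\{w^k>\sigma^k\}\cup\partial\Omega^k$, the measure $m$ vanishes because $\bar m$ does. Over the interior of $\mathbb T\setminus\Omega^k$, the function $\theta[m]$ is at most $r^k$ and has average $r^k$. It is therefore constant there, and $m=f-r^kP$. By (3.12), $m=m^k(x_1)\,dx$. ∎

**2. Step-halving tests.** Convergence is tested in [8, Section 4] by comparing runs whose time steps differ by a factor of two. For our datum with $\Lambda=2$, the exact scheme fails this test at every resolution. At time $t\le T$, the runs with steps $2^{-n}$ and $2^{-n-1}$ are at $\mathsf W_1$-distance at least $2c\,(t-2^{-n})$.

**3. Scope.** Our results concern the exact scheme (1.2) for the linear model, on a short time interval. They do not address the explicit algorithms, the best response scheme or the non-linear model of [8]. They also do not contradict convergence to equilibrium as $t\to\infty$.

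## 4 Conclusions and future perspectives

Under (H), convexity of the highest income, smoothness of the data and uniqueness of every step do not together determine a $\mathsf{TV}$-flow. Convergence along a sequence of time steps that depends on the datum is the most that holds for all smooth data.

Our datum has three groups with exactly equal priority, and its profiles vanish to infinite order at seven points. We do not know whether the flow is unique for real-analytic data or for generic smooth data. The construction also leaves open whether the limit curves can reach a neighbourhood of the equilibrium on very different time scales.
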